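\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[boxed,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathop{\mathbb{E}}}

\title{A Short Proof of the Bias Bounty Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Globus-Harris, Kearns, and Roth on
``bias bounties'': a single holdout set suffices to judge exponentially many
adaptively proposed subgroup improvements, and to incorporate the successful
ones without substantially harming any group accepted earlier. The proof looks
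only at the final list of updates. There are few possible lists, and each
incorrect one is ruled out by one fixed test. This dispenses with uniform
accuracy of the holdout estimates, with the probabilistic proof of termination,
and with the separate analysis of repairs. It also gives a slightly better
sample bound.
\end{abstract}

\section{Introduction}

The users of a deployed model often notice failures that its developers missed.
A bias bounty rewards them for reporting these failures. In the framework of
Globus-Harris, Kearns, and Roth \cite{GKR}, a ``bias hunter'' submits a group
$g$ together with a model $h$ that is claimed to beat the current model on $g$.
If a holdout set confirms the claim, then $h$ takes over on $g$. Any damage to
previously accepted groups is then repaired by sending them back to earlier
models.

The difficulty is that submissions are unrestricted, and may depend on
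decisions already made with the same holdout set. The main theorem of
\cite{GKR} (Theorem 14, which extends Theorem 12 to allow repairs) says that
$O(\epsilon^{-3}\log((U+\epsilon^{-3})/\delta))$ examples nevertheless suffice
for $U$ submissions. With probability $1-\delta$, every improvement of size
$\epsilon$ is accepted, every accepted improvement has size at least
$\epsilon/2$, the loss on each accepted group is approximately monotone, and the
program never has to stop early.

The original proof first shows that every query along every possible transcript
of a certificate checker is estimated accurately. From this it deduces progress
on the distribution, and from progress it deduces that the checker does not
halt. A further argument extends these conclusions to repairs. In this note we
replace that chain with one argument about the \emph{log} of a run, the list of
updates actually made. It has the following features:
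\begin{itemize}
\item No uniform convergence statement is needed. We use one one-sided tail
bound for each incorrect log, and take no union bound over the queries in a run.
\item Termination involves no probability. It holds for every holdout set, so
the checker and its stopping rules can be removed.
\item Repairs are ordinary entries of the log. The theorems with and without
repairs have the same proof, and the choice among passing repairs may depend
arbitrarily on the holdout set.
\end{itemize}
The only outside result we use is Hoeffding's inequality. The constant $65$ in
the original sample bound becomes $43$.

\subsection{Limitations and Open Questions}

We simplify the analysis of an existing algorithm, and keep its
$\epsilon^{-3}$ rate. Algorithms that add noise achieve better rates
\cite{Hardt,ZHB}, as \cite{GKR} also points out; it would be interesting to
analyze them as briefly. We do not treat the results of \cite{GKR} on finding
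certificates by optimization. Finally, the printed repair loop in \cite{GKR}
has indexing slips, and Theorem 14 nominally inherits from Theorem 12 an
equality that holds only before repairs. Appendix~\ref{app:source} gives the
corrections and shows that the theorem is false without them.

\subsection{Related Work}

The tools we use are all known. Bounding the probability of each bad output and
summing is the Occam's razor argument of Blumer et al.\ \cite{BEHW}. Dwork et
al.\ \cite{DFHPRR} developed it into a description length method for adaptive
data analysis, and applied it to transcripts with few positive answers in their
SparseValidate algorithm. Our proof is an instance of this method, as is the
proof in \cite{GKR}. The saving comes from what is counted and from how little
is proved about each object counted.

The closest arguments are those of Blum and Hardt \cite{BH} for the Ladder
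mechanism, and of Tosh and Hsu \cite{TH} for Prepend, which uses the same update
as \cite{GKR}. Both bound the number of updates by the decrease in
\emph{empirical} loss, and we take this idea from them. Tosh and Hsu also count
short decision lists, built from classes of groups and models fixed in advance.
We count lists in the same way, naming each submission by its arrival time.
Both papers go on to prove uniform accuracy, over a tree of queries or a class
of lists, which is the step we omit. Recent analyses of holdout reuse in
self-improving systems \cite{HZ,SZSW} likewise control the tests made along all
possible histories of decisions.

\section{Preliminaries}

Let $\cD$ be a distribution over labelled examples $(x,y)\in\cX\times\cY$, and
let $\ell:\cY\times\cY\to[0,1]$ be a loss function. A \emph{model} is a function
$f:\cX\to\cY$, and a \emph{group} is a function $g:\cX\to\{0,1\}$. All functions
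are assumed measurable. We identify a holdout set $D\sim\cD^n$ with its
empirical distribution, and let $P$ stand for either $\cD$ or $D$.

\begin{definition}[Mass and Loss]
We write $\mu_g(P)=\E_P[g(x)]$ and $L(P,f)=\E_P[\ell(f(x),y)]$. When
$\mu_g(P)>0$, we write $L(P,f,g)=\E_P[\ell(f(x),y)\mid g(x)=1]$.
\end{definition}

Hoeffding's inequality \cite{Hoeffding} states that for any fixed
$\phi:\cX\times\cY\to[-1,1]$ and any $a>0$,
\begin{equation}\label{eq:hoeffding}
\Pr_{D\sim\cD^n}\Big[\E_D[\phi]-\E_{\cD}[\phi]\ge a\Big]\le e^{-na^2/2}.
\end{equation}
Replacing $\phi$ by $-\phi$ gives the same bound for the lower tail.

\section{Certificates and the Bounty Algorithm}

We begin by recalling from \cite{GKR} what a hunter is asked to find.

\begin{definition}[Certificates]
For $\mu,\Delta>0$, a pair $(g,h)$ is a \emph{$(\mu,\Delta)$-certificate of
sub-optimality} for $f$ if $\mu_g(\cD)\ge\mu$ and
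$L(\cD,f,g)-L(\cD,h,g)\ge\Delta$.
\end{definition}

Only the product $\mu\Delta$ will matter, and it is governed by a single
expectation.

\begin{definition}[Updates and Gain]
The \emph{update} $f[g,h]$ is the model equal to $h$ where $g=1$ and to $f$
elsewhere. The \emph{gain} of $(g,h)$ against $f$ is
\[
\Gamma_P(f,g,h)=\E_P\big[g(x)\big(\ell(f(x),y)-\ell(h(x),y)\big)\big].
\]
We call $\Gamma_\cD$ the \emph{true} gain. Given $\epsilon>0$, the pair $(g,h)$
\emph{passes} against $f$ if $\Gamma_D(f,g,h)\ge 3\epsilon/4$, and \emph{fails}
otherwise.
\end{definition}

\begin{observation}\label{obs:gain}
Reading the middle expression as $0$ when $\mu_g(P)=0$, we have
\[
\Gamma_P(f,g,h)=\mu_g(P)\big(L(P,f,g)-L(P,h,g)\big)=L(P,f)-L(P,f[g,h]).
\]
In particular, for $c>0$, the pair $(g,h)$ is a $(\mu,\Delta)$-certificate for
$f$ for some $\mu\Delta\ge c$ if and only if its true gain against $f$ is at
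least $c$.
\end{observation}

\begin{proof}
The first equality is the definition of conditional expectation. The second
holds because the integrand defining $\Gamma_P$ equals
$\ell(f(x),y)-\ell(f[g,h](x),y)$. For the last claim, the largest permissible
$\mu$ and $\Delta$ are the two factors of the middle expression.
\end{proof}

Algorithm~\ref{alg:bounty} is MonotoneFalsifyAndUpdate from \cite{GKR}. Without
its repair loop it is FalsifyAndUpdate. The original versions also stop after
more than $2/\epsilon$ updates, or on exceeding a budget of $N$ tests, where
\[
N=U \ \text{ without repairs},\qquad N=U+8/\epsilon^3 \ \text{ with repairs}.
\]
We omit these stopping rules, and will see that they never apply. The log is
kept only for the analysis.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A model $f_0$, a holdout set $D$, a target $\epsilon$, and a stream of at
most $U$ submissions}
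$f\leftarrow f_0$, \ $t\leftarrow 0$\;
\For{each submission $(g_i,h_i)$, $i=1,2,\ldots$}{
  \eIf{$(g_i,h_i)$ fails against $f$}{
    Announce that submission $i$ is rejected\;
  }{
    $t\leftarrow t+1$, \ $i_t\leftarrow i$\;
    $f\leftarrow f[g_i,h_i]$, and append $i$ to the log\;
    \While{some \emph{repair} $(g_{i_j},f_s)$ with $1\le j\le t$ and
    $0\le s<t$ passes against $f$}{
      Choose any such $(j,s)$\;
      $f\leftarrow f[g_{i_j},f_s]$, and append $(j,s)$ to the log\;
    }
    Announce that submission $i$ is accepted, and publish $f_t\leftarrow f$\;
  }
}
\caption{The bias bounty algorithm, with a log of its updates.}
\label{alg:bounty}
\end{algorithm}

The hunters may know $\cD$, and may choose their submissions by any method. They
see all announcements and published models, including the updates from which
those models are built. Their remaining information, such as training data and
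random coins, is independent of $D$. The model $f_0$ is fixed before $D$ is
drawn.

\section{Guaranteeing Correct and Monotone Updates}

We can now state and prove the theorem, for both versions of the algorithm at
once.

\begin{theorem}[Theorems 12 and 14 of \cite{GKR}, with $43$ in place of $65$]
\label{thm:main}
Fix $\epsilon>0$, $\delta\in(0,1)$ and an integer $U\ge1$, and let
$K=\lfloor 4/(3\epsilon)\rfloor$. On every holdout set,
Algorithm~\ref{alg:bounty} answers all submissions, using at most $K$ updates
(repairs included) and at most $N$ tests. Suppose moreover that $D\sim\cD^n$
with
\[
n\ge\frac{43\ln(2N/\delta)}{\epsilon^3}.
\]
Then for any distribution $\cD$ and any strategy of the hunters, with
probability at least $1-\delta$ all of the following hold:
\begin{enumerate}
\item No submission rejected while $f_t$ is current is a
$(\mu,\Delta)$-certificate for $f_t$ with $\mu\Delta\ge\epsilon$.
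\item Every submission $(g,h)$ accepted while $f_t$ is current is a
$(\mu,\Delta)$-certificate for $f_t$ for some $\mu\Delta\ge\epsilon/2$, and
\[
L(\cD,f_{t+1})\le L(\cD,f_t)-\epsilon/2.
\]
The model $f_t[g,h]$, which is $f_{t+1}$ unless a repair follows, has the same
loss as $h$ on $g$.
\item In the version with repairs, every published model $f_t$ and every group
$g\in\{g_{i_1},\ldots,g_{i_t}\}$ satisfy
\[
L(\cD,f_t,g)\le\min_{s<t}L(\cD,f_s,g)+\frac{\epsilon}{\mu_g(\cD)}.
\]
\end{enumerate}
\end{theorem}

The idea is that someone who knows the hunters' strategy can replay the run from
its log without seeing $D$. If they also know $\cD$, they can point to a mistake
in any incorrect log. That log can occur only if $D$ makes this particular
mistake.

\begin{proof}
\emph{There are few logs.} By Observation~\ref{obs:gain}, each update lowers
$L(D,f)\in[0,1]$ by at least $3\epsilon/4$, so there are at most $K$ updates.
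After each one there are at most $K^2$ repairs to test, and
$K^2\le K^3\le 8/\epsilon^3$. This proves the first assertion. It also shows
that a log has at most $K$ entries, each taking one of at most $N$ values.
Padding with blanks, we see that there are at most $(N+1)^K\le(2N)^K$ logs.

\emph{Each bad log is unlikely.} Condition on the hunters' independent
information, so that their strategy is deterministic and still $D\sim\cD^n$. The
log then determines all submissions, announcements and models, by induction on
$i$. Indeed, the earlier announcements and models determine submission $i$; it
is accepted exactly when $i$ appears in the log; and the pairs immediately
following $i$ specify its repairs. Call a possible log \emph{bad} if, in the run
it determines, either
\begin{enumerate}
\item[(a)] some update has true gain less than $\epsilon/2$, or
\item[(b)] some pair has true gain at least $\epsilon$ against some $f_t$, and
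is a submission rejected while $f_t$ is current or (in the version with
repairs) a repair $(g_{i_j},f_s)$ with $j\le t$ and $s<t$.
\end{enumerate}
For each bad log $w$, choose one offending triple $(f,g,h)$. This is a fixed
triple, which does not depend on $D$. On every holdout set that produces $w$,
the pair $(g,h)$ passes against $f$ in case (a). It fails in case (b), because
it was rejected or because the repair loop ended at $f_t$. Thus $w$ can occur
only if $\Gamma_D(f,g,h)$ lies more than $\epsilon/4$ above its mean in case
(a), or more than $\epsilon/4$ below it in case (b). By \eqref{eq:hoeffding},
\[
\Pr[\text{the log is }w]\le e^{-n\epsilon^2/32}\le\Big(\frac{\delta}{2N}\Big)^K,
\]
where we used $43/(32\epsilon)\ge K$. If $K\ge1$, summing shows that the log is
bad with probability at most $\delta^K\le\delta$. If $K=0$, no log is bad, since
there are no updates and no gain reaches $\epsilon>4/3$.

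\emph{Every other log satisfies the conclusions.} We read them off using
Observation~\ref{obs:gain}. Conclusion 1 is the absence of (b) for submissions.
In the absence of (a), every update lowers $L(\cD,f)$ by at least $\epsilon/2$;
since $f_t[g,h]$ equals $h$ on $g$, this gives Conclusion 2. In particular,
accepted groups have positive mass. Conclusion 3 is the absence of (b) for
repairs, divided by $\mu_g(\cD)$.
\end{proof}

\begin{remark}[Convergence]
In \cite{GKR}, a model is called $(\epsilon,\cC)$-Bayes optimal if no pair in
$\cC$ has true gain above $\epsilon$ against it. The model changes at most $K$
times, and by Conclusion 1 the last model is $(\epsilon,\cC)$-Bayes optimal for
the set $\cC$ of all pairs submitted against it. So either it is
$\epsilon$-Bayes optimal with respect to all pairs, or the hunters have
submitted no pair showing otherwise. On a log that is not bad, the true gains of
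the updates are positive and sum to at most $L(\cD,f_0)$, which bounds any
payments proportional to them.
\end{remark}

\begin{remark}[Sample Size]
There are in fact at most $(U+K^2+1)^K$ logs, so it suffices that
\[
n\ge\frac{32}{\epsilon^2}\Big(K\ln(U+K^2+1)+\ln\frac1\delta\Big).
\]
Without repairs, the term $K^2$ can be deleted.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BH}
A.~Blum and M.~Hardt.
The Ladder: A reliable leaderboard for machine learning competitions.
In \emph{ICML}, 2015. arXiv:1502.04585.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
\emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem{DFHPRR}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse.
In \emph{NeurIPS}, 2015. arXiv:1506.02629.

\bibitem{GKR}
I.~Globus-Harris, M.~Kearns, and A.~Roth.
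An algorithmic framework for bias bounties.
In \emph{FAccT}, 2022. Numbering follows arXiv:2201.10408.

\bibitem{HZ}
J.~Hamm and Y.~Zhang.
TAME: A unified acceptance model for self-improvement loops with statistical
guarantees. arXiv:2611.40416, 2026.

\bibitem{Hardt}
M.~Hardt.
Climbing a shaky ladder: Better adaptive risk estimation.
arXiv:1706.02733, 2017.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{SZSW}
X.~Sun, Y.~Zeng, Z.~She, and X.~Wang.
Which self-improvements should we trust? Reliable self-improvement when agents
reuse their benchmarks. arXiv:2609.33180, 2026.

\bibitem{TH}
C.~Tosh and D.~Hsu.
Simple and near-optimal algorithms for hidden stratification and multi-group
learning. In \emph{ICML}, 2022. arXiv:2112.12181.

\bibitem{ZHB}
L.~Zhang, D.~Hsu, and S.~Balakrishnan.
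ShakyPrepend: A multi-group learner with improved sample complexity.
arXiv:2603.07319, 2026.

\end{thebibliography}

\appendix
\section{Comparison with the Original Statement}\label{app:source}

Here we list the places where our reading differs from the printed text of
\cite{GKR}. The proof above does not rely on this appendix.

\begin{enumerate}
\item The sample bounds in Theorems 12 and 14 contain a symbol $\delta'$ that
those statements do not define. We read it as $\delta$. The smaller value given
to $\delta'$ in the proof of Theorem 11 would only strengthen the hypothesis.

\item The printed Algorithm 4 tests repairs against the model from
\emph{before} the accepted submission, and leaves out the newest group and the
most recently published model. We test against the updated model and include
both. These are the tests that the proof of Theorem 14 assumes were made.

\item The printed loop scans all repairs and applies the last one that passes,
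which is one of the choices we allow. We take the limit of $2/\epsilon$
acceptances to count applied updates, as the original proof does. If each scan
stops at its first passing repair, then passed tests and applied updates
coincide.

\item Theorem 14 refers back to all conclusions of Theorem 12. One of these is
$L(\cD,f_{t+1},g)=L(\cD,h,g)$ for an accepted submission $(g,h)$. The original
proof of Theorem 14 omits this equality, and we assert it for the model before
repairs.
\end{enumerate}

One example shows that the corrections in items 2 and 4 are needed. Let $x$ be
uniform on $\cX=\{a,b\}$, let $\cY=[0,1]$ with every label equal to $0$, and
take $\ell(\hat y,y)=|\hat y-y|$ and $\epsilon=1/10$. Write a model as
$(f(a),f(b))$ and a group as a subset of $\cX$. Start from $f_0=(1,0)$, and
submit $(\cX,(0,1/2))$ followed by $(\{b\},(0,1/4))$.

The first submission has true gain $1/4$, so Conclusion 1 requires that it be
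accepted. The repair $(\cX,f_0)$ then has negative empirical gain, so
$f_1=(0,1/2)$. The second submission has true gain $1/8$ and must be accepted
too. Monotonicity, applied with $f_0$, now requires $L(\cD,f_2,\{b\})\le1/5$.
The equality in item 4 would make this loss $1/4$. So would the printed loop,
which tests only $(\cX,f_0)$ against $f_1$ and therefore makes no repair.

\end{document}
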